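# Storage and Data Motion Bounds for Inline Lossy Compression in Stable Explicit Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inline compression keeps the state of a simulation in a lossy format such as ZFP and recompresses it after every update. The standard stability analysis pays for $n$ time steps with $\log_2 n$ guard bits per unknown. We determine how much of this cost is necessary for explicit schemes with $N$ unknowns on a grid of width $L$.

For every scheme, linear or not, whose evolution operators are uniformly Lipschitz, a recursive tiling needs only $O(1)$ guard bits per unknown on average when $n=O(L)$. It adds an arbitrarily small fixed fraction of stencil evaluations. For states in $[-1,1]^N$, maximum-norm accuracy $\epsilon\le10^{-3}$, and sufficiently large grids, the worst-case storage is $N(b+O(\log b))$ bits, where $b=\log_2(1/\epsilon)+\log_2(1+n/L)$. The lower bound allows randomization and arbitrary encodings. It assumes that the stencil updates are visited in a data-independent order, at most $\rho<2$ times each on average. For diffusive schemes, $L^2$ replaces $L$.

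In the same model, with any bounded amount of recomputation and a fast memory of intermediate size, we determine the worst-case data motion in bits up to a constant factor. This is a Hong–Kung bound that holds against arbitrary lossy compression.

## 1. Introduction

Large grid-based simulations often run out of memory and bandwidth before they run out of arithmetic. Inline compression responds by holding the solution in a lossy format, such as the ZFP arrays of Lindstrom [21], and decoding a block only while it is in use. Laney et al. [19] tested inline compression on physics codes. Diffenderfer et al. [11] bounded the error of one ZFP conversion. Fox et al. [13] then showed that, under a stable advancement operator, the errors of successive conversions at worst add up.

To finish $n$ steps with error $\epsilon$, that analysis compresses with a tolerance of about $\epsilon/n$. This requires $\log_2 n$ more bit planes than saving a snapshot to accuracy $\epsilon$. We call the excess the *guard bits*. The analysis leaves open how many bits a simulation really has to store and how many it has to move.

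Several lines of work bear on this question. Time tiling [14, 20] advances a subdomain by many steps at once. Shen et al. [25] combined it with ZFP. Bryngelson [7], the work closest to our algorithm, showed experimentally that rounding once per time tile greatly reduces the error. These methods use one storage precision and one working precision. Under the summation bound, such a tile needs order $\log n$ bits per value, so it spans only $o(L)$ steps if it is to fit in $O(N)$ bits. The number of guard bits then still grows, although slowly.

Stochastic rounding slows error growth in linear computations [9]. Pan and Reif [24] and Bauer et al. [3] obtained $O(N)$-bit storage for multigrid solvers. The classical lower bounds on data motion [12, 17] treat values as indivisible words and so do not apply to compressed data. Blocki, Ren, and Zhou [5] removed that assumption for exact computations with random hash functions. A stable scheme that need only be approximated falls outside their setting.

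In this paper, we prove three results.

1. **Guard bits can be removed from storage.** Any stable explicit scheme can be run with $O(1+\log(1+n/L))$ guard bits per unknown on average (Theorem 3.2). The compressor is used as a black box, and neither linearity nor dissipation is needed. For $n$ proportional to $L$, a stable scheme that converges at an algebraic rate to a sufficiently smooth solution keeps that rate in $O(N)$ bits (Corollary 3.4).

2. **This storage is optimal to leading order.** For bounded states and the maximum norm, the worst-case storage per unknown lies between $b-O(1)$ and $b+\log_2b+O(1)$, with $b$ as in the abstract (Theorem 3.7). Randomization does not reduce the coefficient of $\log_2(n/L)$. A similar result holds for diffusive schemes.

3. **Guard bits cannot be removed from data motion.** With a fast memory of $M$ bits, in the range stated in Theorem 4.2, the worst-case traffic in dimension $d$ is
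$$\Theta\big(Nn\,b_M^{1+1/d}/M^{1/d}\big)\ \text{bits}.$$
Here $b_M=\log_2(n/(W\epsilon))$, and the tile width $W$ is defined by $M=W^db_M$.

The lower bounds are worst-case statements over schemes whose local maps may vary in space and time. They place no restriction on how memory is encoded, but the order of the updates must be fixed in advance. The sharp storage bound also requires a recomputation factor below two. All results are asymptotic, and the constants have not been optimized.

Section 2 sets up schemes, compressors, and the model of computation. Section 3 treats storage, and Section 4 treats data motion. Section 5 applies the results to the kinds of model problems studied in [13].

## 2. Preliminary Notation, Definitions, and Theorems

We write $\log$ for $\log_2$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the parameters $d,k,K,c_0,\eta,\rho$ introduced below.

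### 2.1. Local Advancement Operators

Let $G=(\mathbb Z/L\mathbb Z)^d$, with the $\ell^\infty$ distance. For $\Omega\subseteq G$, let $\Omega^{+r}$ be the set of points within distance $r$ of $\Omega$. Each point of $G$ carries a *block* of $k$ real numbers, so there are $N=kL^d$ unknowns. For a scalar ZFP array, $k=4^d$.

Let $|\cdot|$ be the maximum norm on $\mathbb R^k$, and set
$$\|x\|_p=\Big(L^{-d}\sum_{i\in G}|x_i|^p\Big)^{1/p}\quad(1\le p<\infty),\qquad \|x\|_\infty=\max_i|x_i|.$$

A *scheme* is an iteration $y_{t+1}=g_t(y_t)$, $0\le t<n$, in which block $i$ of $g_t(x)$ is a function $g_{i,t}$ of the blocks of $x$ within distance one of $i$. We call the pair $(i,t)$ an *update* on *level* $t$. The local maps $g_{i,t}$ may contain variable coefficients, sources, and boundary conditions. Wider stencils are accommodated by larger blocks. We take the arithmetic within one update to be exact.

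The state space is either $\mathbb R^N$ or $[-1,1]^N$. In the second case the scheme is called *normalized*. Write $\Phi_{s,t}=g_{t-1}\circ\dots\circ g_s$.

**Definition 2.1.** Let $K\ge1$. A scheme is *$K$-stable in $\|\cdot\|_p$* if
$$\|\Phi_{s,t}(x)-\Phi_{s,t}(x')\|_p\le K\|x-x'\|_p$$
for all states $x,x'$ and all $s\le t$.

It is *$K$-diffusive* if it is $K$-stable in $\|\cdot\|_\infty$ and
$$|\Phi_{s,t}(x)_i-\Phi_{s,t}(x')_i|\le K\exp\Big(-\frac{r^2}{K(t-s)}\Big)\|x-x'\|_\infty \tag{2.1}$$
whenever $0<t-s\le L^2$, $r\ge0$ is an integer, and $x=x'$ on $\{i\}^{+r}$.

Let $\mathcal S_1(K)$ be the class of normalized schemes that are $K$-stable in $\|\cdot\|_\infty$. Let $\mathcal S_2(K)$ be its $K$-diffusive subclass. For $z\in\{1,2\}$, put
$$b_z=\log(1/\epsilon)+\log(1+n/L^z).$$
Our storage results for these classes assume
$$0<\epsilon\le10^{-3},\qquad n\ge2,\qquad L\ge\max\{L_0,b_z^2\}, \tag{2.2}$$
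where $L_0$ is a sufficiently large constant.

We use the accumulation bound of [13] in the following form.

**Lemma 2.2.** Suppose the scheme is $K$-stable in $\|\cdot\|_p$. If the states $x_t$ satisfy $x_0=y_0+r_0$ and $x_{t+1}=g_t(x_t)+r_{t+1}$, then
$$\|x_t-y_t\|_p\le K\sum_{s\le t}\|r_s\|_\infty .$$

*Proof.* We have $x_t-y_t=\sum_{s=0}^t[\Phi_{s,t}(x_s)-\Phi_{s,t}(x_s-r_s)]$. Apply stability to each term. ∎

### 2.2. Error-Bounded Block Compressors

**Definition 2.3.** A *block compressor* provides, for each tolerance $\delta>0$, a deterministic encoder $C_\delta$ and a decoder $D_\delta$. The encoder maps a block $v$ to a self-delimiting string of $\operatorname{len}_\delta(v)$ bits. We require $|D_\delta C_\delta(v)-v|\le\delta$ and, for all blocks $v,v'$ and all $\delta\le\epsilon$,
$$\operatorname{len}_\delta(v)\le \operatorname{len}_\epsilon(v')+k\log\frac{\epsilon+|v-v'|}{\delta}+c_0. \tag{2.3}$$

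Condition (2.3) says that another bit plane costs at most one bit per value. It holds whenever
$$\operatorname{len}_\delta(v)=\sum_{l=1}^k\log(1+|v|_l/\delta)+O(k)$$
for seminorms $|v|_l\le|v|$, because
$$1+|v|_l/\delta\le(1+|v'|_l/\epsilon)\,(\epsilon+|v-v'|)/\delta .$$

This is the form of the code length of ZFP in fixed-accuracy mode, within the range of its exponent and integer formats. The seminorms are the size of the block and the maxima over tails of its transform coefficients. Our proofs use only Definition 2.3.

For normalized schemes we use the *fixed-length compressor*. It cuts $[-1,1]$ into $2^{\lceil\log(1/\delta)\rceil}$ equal intervals and decodes to their midpoints.

The storage of an algorithm is the largest total length of the codes it holds at one time. We do not count the recursion stack or the $O(1)$ blocks decoded for the current update. Work is measured in evaluations of local maps. The cost of locating variable-length codes is not counted.

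### 2.3. Solvers

For lower bounds we use a model that is much more permissive than inline compression.

**Definition 2.4.** A *schedule* is a list of updates in which each update occurs at least once. It has *redundancy* $\rho$ if its length is at most $\rho nL^d$. It need not respect the dependencies of the scheme.

A *solver* consists of a schedule, fixed in advance, and a processor whose state (the fast memory) has at most $M$ bits. It operates as follows.

- At each position in the schedule, the processor is shown the entire local map $g_{i,t}$. It computes its next state by an arbitrary rule, which may depend on the position and on a random seed.
- While doing so, it may exchange bits with a *slow memory*. This is any device whose behavior depends only on the seed and the preceding exchange.
- The output is a function of the final state, the seed, and the exchange.

The *traffic* $Q$ is the largest total number of bits exchanged. The solver has *storage* $S$ if $M=S$ and $Q=0$. It is *$\epsilon$-accurate* for a class if, for every scheme in the class started from $y_0=0$, its output is within $\epsilon$ of $y_n$ in $\|\cdot\|_\infty$ with probability at least $2/3$.

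The model includes vector quantization, error feedback, and stochastic rounding. Addresses count as traffic if they depend on the data. With the fixed-length compressor, the algorithms below are solvers in this sense, because their control flow and addresses are independent of the data.

We first observe that the $\log n$ guard bits of [13] are necessary for deterministic solvers that proceed level by level. The volume argument is familiar from control under data rate constraints [23].

**Proposition 2.5.** Let $\epsilon\le1/4$. Suppose a deterministic solver with measurable rules and storage $S$ is $\epsilon$-accurate for all schemes $g_t(x)=x+f_t$, clamped to $[-1,1]^N$. If its schedule finishes each level before starting the next, then $S\ge N\log(n/(2\epsilon))$.

*Proof.* We construct processor states $\sigma_t$ and sets $U_t$ such that each element of $U_t$ equals $y_t$ for some sources that lead to $\sigma_t$. Any such set lies in a cube of side $2\epsilon$, since the remaining sources may vanish.

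Start with $U_0=\{0\}$. Given $U_t$, choose $v\in U_t$. Among the sources $f_t\in-v+[-\frac12,\frac12]^N$, some set $F$ of volume at least $2^{-S}$ leads from $\sigma_t$ to a common state $\sigma_{t+1}$. No clamping occurs, so we may take $U_{t+1}=U_t+F$.

The Brunn–Minkowski inequality for inner volume gives $n2^{-S/N}\le\operatorname{vol}(U_n)^{1/N}\le2\epsilon$. ∎

To save the guard bits deterministically, we must therefore change the order of evaluation.

## 3. Storage Bounds for Inline Compression

### 3.1. Recursive Tiling with Graded Tolerances

The algorithm halves time intervals recursively, in the spirit of [14], and uses overlapping tiles. Each depth of the recursion has its own tolerance. The whole grid is compressed rarely, so its tolerance can be loose. Small tiles are compressed often and need tight tolerances, but they hold few of the unknowns.

Fix $0<\eta,\theta\le1$ and put $A=160d/\eta$. The algorithm has the following parameters.

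- A power of two $\tau=2^J$ with $2\le\tau\le n$. Put $\tau_j=2^{-j}\tau$ and $m=\lceil n/\tau\rceil$. Append identity steps so that the scheme has $m\tau$ steps.
- Tolerances $\delta_0>\dots>\delta_J$, with $\delta_0=\epsilon/(4Km)$.
- Real halo widths $h_0,\dots,h_{J-1}\ge1$, with $h_{j+1}\le\frac34h_j$ and $Ah_0\le\theta L/41$.
- A depth $j_*\in\{0,\dots,J-1\}$, which is arbitrary until Section 4.

Define the tile widths
$$w_j=A\,(7/6)^{\min\{j,\,|j-j_*|\}}\,h_j .$$
Then $w_0\le\theta L/41$ and $w_{j+1}\le\frac78w_j$.

The following procedure advances a box $\Omega$ from time $t$ to time $t+\tau_j$.

> **Advance**$(j,t,\Omega,\mathrm{In},\mathrm{Out})$
>
> If $j=J$, visit each $i\in\Omega$ in lexicographic order. Decode the blocks within distance one of $i$ from In, reading absent blocks as zero. Apply $g_{i,t}$, and encode the result into Out at the tolerance of Out.
>
> Otherwise, cut each side of $\Omega$ into intervals with lengths in $[w_j,3w_j]$. For each resulting tile $\Gamma$, in lexicographic order:
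>
> 1. Create an empty buffer $Z$ with tolerance $\delta_{j+1}$.
> 2. Call Advance$(j+1,\ t,\ \Gamma^{+\lceil h_j\rceil},\ \mathrm{In},\ Z)$.
> 3. Call Advance$(j+1,\ t+\tau_{j+1},\ \Gamma,\ Z,\ \mathrm{Out})$.
> 4. Discard $Z$.

The driver encodes $y_0$ at tolerance $\delta_0$. For $t=0,\tau,\dots,(m-1)\tau$, it calls Advance$(0,t,G,\mathrm{Old},\mathrm{New})$ and then renames New as Old. Both of these *main arrays* have tolerance $\delta_0$. A tile of Old is erased once that tile and all adjacent tiles have been processed.

The required cuts exist because every box passed to depth $j$ has sides at least $w_j$. An enlarged tile has sides at most $3w_j+4h_j\le4w_j<L$, so it does not overlap itself on the torus.

**Lemma 3.1.** The algorithm has the following properties.

(a) It evaluates at most $(1+\eta)L^d$ updates on each level.

(b) It never reads an erased block.

(c) At any moment it holds one copy of each block of $G$ in the main arrays, and at most $\theta L^d$ further blocks. There is at most one buffer of tolerance $\delta_{j+1}$, and it has at most $(7/8)^jL^d$ blocks.

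*Proof.* Enlarging a tile at depth $j$ multiplies its volume by at most $(1+4h_j/w_j)^d$. By induction on the depth, each level therefore receives at most $L^d\prod_j(1+4h_j/w_j)^d$ evaluations. Since
$$\sum_j\frac{h_j}{w_j}\le\frac1A\sum_j\Big[(6/7)^j+(6/7)^{|j-j_*|}\Big]\le\frac{20}A,$$
the product is at most $e^{\eta/2}\le1+\eta$. This proves (a).

While a tile of depth zero is processed, Old is read only within distance $1+\sum_j\lceil h_j\rceil\le1+8h_0\le w_0$ of that tile. All such blocks lie in the tile or in an adjacent one. This proves (b).

Group the tiles of depth zero into slabs according to their first coordinate. A block present in both main arrays lies in the current slab, the preceding slab, or the first slab. There are at most $9w_0L^{d-1}$ such blocks. The buffer created at depth $j$ has at most $(4w_j)^d\le4(7/8)^jw_0L^{d-1}$ blocks. The total is at most $41w_0L^{d-1}\le\theta L^d$, which proves (c). ∎

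### 3.2. Stable Advancement Operator

We compare the storage with the cost of compressing the exact iterates at the final tolerance $\epsilon$. Define
$$H=\max_{s,t}\sum_{i\in G}\max\{\operatorname{len}_\epsilon(y_{s,i}),\operatorname{len}_\epsilon(y_{t,i})\},\qquad R=\frac1k\max_{i,t}\operatorname{len}_\epsilon(y_{t,i}).$$
Thus $H\le RN$, and $H$ is at most twice the size of the largest compressed snapshot.

**Theorem 3.2 (Stable Advancement Operator).** Let the scheme be $K$-stable in $\|\cdot\|_p$, where $1\le p\le\infty$. Let $\epsilon>0$, $n\ge2$, and $L\ge42A/\theta$. Use any block compressor that decodes into the state space.

Then the algorithm computes iterates $x_t$ with $\|x_t-y_t\|_p\le\epsilon$ for all $t\le n$. It makes at most $(1+\eta)nL^d$ evaluations of the local maps, and its storage is at most
$$H+\theta RN+(1+\theta)N\big[\log(1+n/L)+\log(1/\theta)+C\big]. \tag{3.1}$$

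*Proof.* Let $\tau$ be the largest power of two not exceeding $\min\{n,\theta L/(21A)\}$. Set $h_j=\tau_{j+1}$ and $\delta_j=4^{-j}\delta_0$. These parameters are admissible, and
$$m\le 2n/\tau\le(84A/\theta)(1+n/L). \tag{3.2}$$
The bound on evaluations is Lemma 3.1(a).

*Accuracy.* Define the *grade* of a time $t$ as the least $j$ such that $\tau_j$ divides $t$. Consider the ordinary level-by-level iteration
$$\tilde x_0=y_0,\qquad x_t=D_{\delta_j}C_{\delta_j}(\tilde x_t),\qquad \tilde x_{t+1}=g_t(x_t), \tag{3.3}$$
where $j$ is the grade of $t$ and the compressor acts blockwise.

There are $m+1$ times of grade zero and $m2^{j-1}$ times of each grade $j\ge1$. The tolerances therefore sum to at most $(m+1+m/2)\delta_0\le\epsilon/K$. By Lemma 2.2, both $x_t$ and $\tilde x_t$ are within $\epsilon$ of $y_t$ in $\|\cdot\|_p$, and hence in $\|\cdot\|_1$.

We claim that the algorithm reproduces (3.3) exactly. More precisely, if $\tau_j$ divides $t$ and In decodes to $x_t$ on $\Omega^{+\tau_j}$, then the call at depth $j$ encodes $\tilde x_{t+\tau_j}$ on $\Omega$.

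This is immediate for $j=J$. For $j<J$, the time $t+\tau_{j+1}$ has grade $j+1$. By induction, the first recursive call therefore stores $x_{t+\tau_{j+1}}$ on $\Gamma^{+\tau_{j+1}}$. This is the input that the second call needs, and the claim follows.

*Storage.* By (2.3), block $i$ at a time $t$ of grade $j$ occupies at most
$$\operatorname{len}_\epsilon(y_{t,i})+\big[k\log(4Km)+c_0\big]+2kj+k\log\big(1+|\tilde x_{t,i}-y_{t,i}|/\epsilon\big)$$
bits. We sum these four terms over the blocks in memory, using Lemma 3.1(c).

The first term contributes at most $H+\theta RN$. The second contributes at most $(1+\theta)N[\log(4Km)+c_0]$. The third contributes at most $2N\sum_j(j+1)(7/8)^j\le CN$.

For the fourth term, consider at most $\nu L^d$ blocks at a single time. By Jensen's inequality and $\|\tilde x_t-y_t\|_1\le\epsilon$, they contribute at most
$$N\nu\log(1+1/\nu)\le2N\sqrt\nu .$$
We take $\nu=1$ for the two main arrays and $\nu=(7/8)^j$ for the buffers. The sum is at most $CN$. Now (3.2) gives (3.1). ∎

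For fixed $\theta$ and $n=O(L)$, the storage is at most $(1+\theta)RN+O(N)$. Stability was used only to bound the error of (3.3). The theorem therefore also applies to a scheme that satisfies the conclusion of Lemma 2.2 only for perturbations of total size at most $\epsilon/K$.

**Corollary 3.3.** Assume (2.2) with $z=1$. There is a deterministic $\epsilon$-accurate solver for $\mathcal S_1(K)$ with redundancy $1+\eta$ and storage at most $N(b_1+\log b_1+C)$.

*Proof.* Use the fixed-length compressor, for which $H=RN$ and $R=\lceil\log(1/\epsilon)\rceil$. Take $\theta=1/b_1$ in (3.1). ∎

When $\epsilon$ is the discretization error, the term $\log(1/\epsilon)$ grows under refinement. Regularity of the solution removes this term as well. Let $\Delta$ be the periodic difference between neighboring blocks in the first coordinate direction.

**Corollary 3.4 (Linear Storage).** Fix $\alpha,U>0$, $T\ge1$, and an integer $r\ge1$. Let $L/T\le n\le TL$ and $\epsilon=UL^{-\alpha}$. Suppose a scheme on $\mathbb R^N$ is $K$-stable in $\|\cdot\|_p$, and there are arrays $v_t$ with
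$$\|y_t-v_t\|_p\le\epsilon,\qquad\|v_t\|_\infty\le U,\qquad\|\Delta^rv_t\|_1\le\epsilon\qquad(0\le t\le n).$$

Then, for large $L$, iterates with $\|x_t-v_t\|_p\le2\epsilon$ can be computed with $(1+\eta)nL^d$ evaluations in $O(N)$ bits. The implied constant also depends on $\alpha,U,T,r$.

*Proof.* Use the parameters of Theorem 3.2 with $\theta=1$, and round each value to the nearest multiple of its tolerance. The accuracy argument is unchanged. Also, $m=O(1)$ and $L/w_0=O(1)$.

Store the resulting integers by rows in the first coordinate direction, separately for each buffer and each tile of a main array. Every row is written in increasing order. Record its first $r$ blocks directly and the rest by $r$th differences. Use a self-delimiting code of length $O(1+\log(1+|a|))$ for an integer $a$.

Since $\epsilon/\delta_j=O(4^j)$, a block of differences at grade $j$ takes $O(1+j+\log(1+|(\Delta^rx_t)_i|/\epsilon))$ bits. Moreover, $\|\Delta^rx_t\|_1\le(2^{r+1}+1)\epsilon$. The summation in Theorem 3.2 therefore bounds all the differences by $O(N)$ bits.

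Each directly recorded integer takes $O(\log L)$ bits, since $\|x_t\|_\infty\le U+2\epsilon L^d$ and $\delta_J\ge L^{-O(1)}$. There are $O(L^{d-1}\log L)$ rows in memory. These integers add $O(L^{d-1}\log^2L)=O(N)$ bits. ∎

### 3.3. Diffusive Advancement Operator

For a diffusive scheme, influence over $\tau$ steps is negligible well inside the domain of dependence. This allows much narrower halos.

**Theorem 3.5 (Diffusive Advancement Operator).** Assume (2.2) with $z=2$. There is a deterministic $\epsilon$-accurate solver for $\mathcal S_2(K)$ with redundancy $1+\eta$ and storage at most $N(b_2+3\log b_2+C)$.

*Proof.* Write $b=b_2$. Use the fixed-length compressor, with
$$\theta=1/b,\qquad h_j=(3/4)^j\frac{L}{41Ab},\qquad\delta_j=(2+2K)^{-j}\delta_0 .$$
Let $\tau$ be the largest power of two not exceeding $\min\{n,L^2/(C_1b^3)\}$, where $C_1\ge1$ is chosen below. By (2.2), $\tau\ge2$ if $L_0$ is large. We have $m\le4C_1b^3(1+n/L^2)$, so
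$$\log(1/\delta_0)\le b+3\log b+\log(16KC_1). \tag{3.4}$$

It follows that
$$\frac{K\tau_{j+1}\ln(1/\delta_{j+1})}{h_j^2}\le\frac{C\,(8/9)^j\,(1+j+\log C_1)}{C_1}\le1 \tag{3.5}$$
for all $j<J$, once $C_1$ is large enough. In particular $h_j\ge1$, so the parameters are admissible. Lemma 3.1(c) bounds the storage by $(1+1/b)N\log(1/\delta_0)+CN$. By (3.4), this is the stated bound.

It remains to bound the error. Define $e_J=0$ and $e_j=(1+K)e_{j+1}+2K\delta_{j+1}$. For a call at depth $j$, let $x$ be its decoded input, extended by zero. We claim that the values it passes to the encoder of Out are within $e_j$ of $\Phi_{t,t+\tau_j}(x)$ on $\Omega$. This holds for $j=J$.

For $j<J$, fix a tile $\Gamma$, and put $v=\Phi_{t,t+\tau_{j+1}}(x)$ and $\Psi=\Phi_{t+\tau_{j+1},t+\tau_j}$. Let $\zeta$ be the decoded buffer extended by zero, and let $\zeta'$ be the same buffer extended by $v$. We have three estimates.

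- By induction, $\|\zeta'-v\|_\infty\le e_{j+1}+\delta_{j+1}$. Hence $\|\Psi(\zeta')-\Psi(v)\|_\infty\le K(e_{j+1}+\delta_{j+1})$.
- The arrays $\zeta$ and $\zeta'$ agree on $\Gamma^{+\lceil h_j\rceil}$ and differ by at most one elsewhere. By (2.1) and (3.5), $\Psi(\zeta)$ and $\Psi(\zeta')$ differ by at most $K\delta_{j+1}$ on $\Gamma$.
- By induction, the second recursive call produces values within $e_{j+1}$ of $\Psi(\zeta)$ on $\Gamma$.

Adding these proves the claim. Solving the recurrence gives
$$e_0=2K\sum_{j<J}(1+K)^j\delta_{j+1}\le2\delta_0 .$$
Each call of the driver thus commits an error of at most $3\delta_0$, including its final encoding. By Lemma 2.2, the error at the end is at most $K(3m+1)\delta_0\le\epsilon$. ∎

### 3.4. A Matching Lower Bound

We now construct stable schemes in which the low-order bits of almost every unknown matter. They repeatedly compute a parity of those bits and add $\pm\delta$ to an accumulator.

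For $X,Y\in\{0,1\}^\ell$, let $\langle X,Y\rangle\in\{0,1\}$ be the inner product modulo two, and put $\chi(X,Y)=(-1)^{\langle X,Y\rangle}$. We use three known facts.

- *Lindsey's lemma* (see [8]). The matrix $\chi$ has orthogonal rows. Hence, for real functions $\varphi,\psi$ with Euclidean norms $\|\varphi\|,\|\psi\|$,
$$\Big|\sum_{X,Y}\varphi(X)\psi(Y)\chi(X,Y)\Big|\le2^{\ell/2}\|\varphi\|\,\|\psi\|. \tag{3.6}$$
- *Mesh routing* [1]. Every permutation of $\{1,\dots,u\}^d$ is a product of at most $(2d-1)u$ rounds of disjoint exchanges between neighbors.
- *Lipschitz extension* [22]. A real 1-Lipschitz function on a subset of a metric space has a 1-Lipschitz extension to the whole space. We clamp all extensions to $[-1,1]$.

**Lemma 3.6 (Parity Circuit).** Let $\beta\ge1$ be an integer and $\delta=2^{-\beta}$. Let $\Gamma\subset G$ be a cube of side $u<L$, and let $o\notin\Gamma$ be a block adjacent to a corner of $\Gamma$. Let $t_1<\dots<t_s$ be times, called *stations*, with gaps greater than $(2d-1)u$.

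Let $q\le u^d$ disjoint pairs $(a_l,a_l')$ of updates in $\Gamma\times\{t_1,\dots,t_s\}$ be given, with the two members of each pair at different stations. Attach labels $X_l,Y_l\in\{0,1\}^{k\beta}$ to $a_l,a_l'$, and let $X,Y$ be their concatenations.

Then there are normalized local maps on $\Gamma\cup\{o\}$, for the times $t_1,\dots,t_s+du$, with the following properties.

(a) Only the maps at labeled updates depend on the labels, each on its own label alone.

(b) The maps on $\Gamma$ read only $\Gamma$, are 1-Lipschitz in the maximum norm, and vanish at the final time.

(c) Block $o$ changes only at the final time. Then $\delta-\xi$ is added to its first component, with clamping, where $\xi$ is the first component of the adjacent corner.

(d) If $\Gamma$ initially holds zeros, then $\delta-\xi=\delta\chi(X,Y)$.

*Proof.* Assign a token to each pair, and add dummy tokens so that each block of $\Gamma$ holds one. At each station, require token $l$ to occupy the block of $a_l$ or $a_l'$ if that update belongs to the station. These requirements are compatible, and mesh routing moves the tokens, with their values, between stations.

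Identify labels with the points of $\{-1,-1+2\delta,\dots,1-2\delta\}^k$. At the member of a pair that is earlier in time, the local map is the constant equal to its label. At the later member, it sends a token value $v$ to
$$(2\delta\langle v,\text{label}\rangle,0,\dots,0).$$
Distinct lattice points are at least $2\delta$ apart. This map is therefore 1-Lipschitz on the lattice, and we extend it.

If $\Gamma$ started with zeros, then after the last station every first component is $0$ or $2\delta$. The parity of the number of nonzero ones is $\langle X,Y\rangle$. Sweep this parity into the corner, one coordinate direction at a time, in $d(u-1)$ steps. Each step uses an extension of the exclusive-or function on $\{0,2\delta\}^2$, which is also 1-Lipschitz.

At time $t_s+du$, update $o$ and set $\Gamma$ to zero. All other maps leave their blocks unchanged. ∎

Suppose we run a sequence of such circuits on each of several disjoint sets $\Gamma\cup\{o\}$, with identity maps elsewhere. The resulting scheme belongs to $\mathcal S_1(2)$. Indeed, a perturbation does not grow within a cube. It is added to the accumulator $o$ at most once, because the cube is erased at the same step.

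**Theorem 3.7 (Storage Complexity).** Let $z\in\{1,2\}$, $K\ge z+1$, and $1<\rho<2$, and assume (2.2). The least storage $S$ of an $\epsilon$-accurate solver for $\mathcal S_z(K)$ with redundancy $\rho$ satisfies
$$N(b_z-C)\le S\le N\big(b_z+(2z-1)\log b_z+C\big).$$

*Proof.* The upper bounds are Corollary 3.3 and Theorem 3.5, with $\eta=\rho-1$. For the lower bound, fix a solver with storage $S$.

*Short runs.* A constant map at the last step can produce any of at least $(2\epsilon)^{-N}$ states that are $4\epsilon$ apart. For a fixed seed, the solver is correct on at most $2^S$ of them. Hence
$$S\ge N\log(1/(2\epsilon))-1. \tag{3.7}$$
This proves the claim when $n\le24dL^z/(2-\rho)$. Assume from now on that $n$ is larger.

*Choice of pairs.* Call an update *single* if it occurs exactly once in the schedule. At least $(2-\rho)nL^d$ updates are single.

Put $q=(L-1)^d$ and $P=2dL^z$. By averaging, there are a cube $\Gamma$ of side $L-1$ and a residue class of times modulo $P$ whose product contains at least $(2-\rho)qn/P$ single updates. Use these times as stations.

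Group consecutive stations into *epochs*, closing an epoch as soon as it contains at least $2q$ single updates in $\Gamma$. It then contains fewer than $3q$. Discard the last complete epoch and any remainder. The number $E$ of remaining epochs satisfies
$$\frac{(2-\rho)n}{12dL^z}\le\frac{(2-\rho)n}{3P}-2\le E\le\frac n{L^z}. \tag{3.8}$$

In each epoch, select $2q$ single updates in $\Gamma$. Call the $q$ that come first in the schedule *early*, and the others *late*.

We can match early updates to late ones so that no pair shares a station. To verify Hall's condition, note that a station contains at most $q$ selected updates. If $a$ of them are early, then at least $a$ late updates lie at other stations. A set of early updates that meets two stations has every late update as a neighbor.

*The scheme.* Put $\beta=\lceil\log(E/\epsilon)\rceil-1$ and $\ell=kq\beta$. Then $\delta=2^{-\beta}$ satisfies $E\delta>\epsilon$. In each epoch, run the circuit of Lemma 3.6, with $X\in\{0,1\}^\ell$ labeling the early updates and $Y\in\{0,1\}^\ell$ labeling the late ones. All epochs use the same accumulator.

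Perform one circuit step every $L^{z-1}$ time steps. Stations are then $2dL$ circuit steps apart. This leaves time for the routing, and each circuit ends before the next begins. The scheme belongs to $\mathcal S_1(2)$.

For $z=2$, influence travels at most $\lceil(t-s)/L\rceil$ blocks between times $s$ and $t$. The left side of (2.1) therefore vanishes unless $r<(t-s)/L\le\sqrt{t-s}$. In that case it is at most $2\|x-x'\|_\infty$, and $2<3e^{-1/3}$. Thus the scheme belongs to $\mathcal S_2(3)$.

*The information bound.* Draw the labels of each epoch independently and uniformly, conditioned on a prescribed value of $\chi(X,Y)$. If all these values are $+1$, the accumulator ends at $\min\{1,E\delta\}>\epsilon$. If all are $-1$, it ends at the negative of that number.

Let $f$ indicate that the solver reports a positive value for the accumulator. Its expectation in the first case exceeds that in the second by at least $1/3$.

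Change the prescribed signs one epoch at a time. There must be an epoch, a seed, and a choice of labels in the other epochs for which
$$\mathbb E[f\mid\chi=1]-\mathbb E[f\mid\chi=-1]\ge\frac1{3E}.$$
Here the labels $X,Y$ of the chosen epoch are uniform. Since $f\ge0$ and $\Pr(\chi=\pm1)=(1\pm2^{-\ell})/2$, the left side is at most $2\,\mathbb E[f\chi]$.

After the last early update of this epoch, the solver has seen none of $Y$ and will never see $X$ again. Therefore
$$f(X,Y)=\sum_\sigma\mathbf 1_{\mathcal X_\sigma}(X)\mathbf 1_{\mathcal Y_\sigma}(Y),$$
where $\sigma$ ranges over the at most $2^S$ states at that moment, and the sets $\mathcal X_\sigma$ are disjoint. By (3.6) and the Cauchy–Schwarz inequality,
$$\mathbb E[f\chi]\le2^{-\ell/2}\sum_\sigma\Pr(X\in\mathcal X_\sigma)^{1/2}\le2^{(S-\ell)/2}.$$

It follows that $S\ge\ell-2\log(6E)$. By (3.8), $\beta\ge b_z-C$ and $\log E\le b_z$. Since $kq\ge N(1-d/L)$ and $b_z\le L\le N$, we obtain $S\ge N(b_z-C)$. ∎

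In the worst case, each doubling of the run length beyond the time $L^z$ needed to cross the grid costs one bit per unknown, to leading order. Stochastic rounding does not lower this cost.

## 4. Data Motion Bounds for Inline Compression

A lower bound on traffic must show that many parity circuits are expensive at once. We reduce this to a two-party communication problem by coloring segments of the schedule at random, a device from lower bounds for branching programs [2, 4, 6].

The communication bound that we need is an instance of query-to-communication lifting. We give a direct proof using the density-restoring partition of [15, 16].

**Lemma 4.1.** Let $\mu\ge10^4$ and $\ell\ge10\log\mu$. Alice holds $X_1,\dots,X_B$ and Bob holds $Y_1,\dots,Y_B$, all independent and uniform in $\{0,1\}^\ell$. Put $\chi_j=\chi(X_j,Y_j)$, and divide the indices into groups of size $\mu$.

Suppose a deterministic protocol exchanges at most $\ell B/400-6$ bits, and its transcript determines an estimate of the sum of the $\chi_j$ in each group. Then, for a uniformly random group, the estimate is within $\sqrt\mu/100$ of the sum with probability less than $1/4$.

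*Proof.* Put $\kappa=2^{-\ell B/400}$. The transcripts partition the inputs into at most $1/(64\kappa)$ product sets $\mathcal X\times\mathcal Y$. We refine each factor as follows.

While the remaining part of $\mathcal X$ has measure at least $\kappa$, choose an inclusion-maximal index set $I$ for which some value of $X_I=(X_j)_{j\in I}$ has probability at least $2^{-0.9\ell|I|}$ within that part. The empty set qualifies. Remove the piece on which $X_I$ takes this value.

The measure of the piece lies between $\kappa2^{-0.9\ell|I|}$ and $2^{-\ell|I|}$. Hence $|I|\le B/40$. By maximality, if $T$ is nonempty and disjoint from $I$, every value of $X_T$ has probability at most $2^{-0.9\ell|T|}$ within the piece.

Refine $\mathcal Y$ in the same way. Over all transcripts, the inputs not covered by a product of two pieces have measure at most $1/32$.

Condition on a product of two pieces, with index sets $I$ and $I'$. All estimates are now constant. Since $|I\cup I'|\le B/20$, at least nine tenths of the groups have at least $\mu/2$ indices outside $I\cup I'$. Fix such a group, and let $F$ be the set of these indices. The sum over the group has the form
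$$a(X)+a'(Y)+\sum_{j\in F}\chi_j,$$
where $a$ and $a'$ take integer values in $[-\mu,\mu]$.

Let $\mathcal E$ be an event that specifies the values of $a$ and $a'$, and let $T\subseteq F$ be nonempty. Let $\varphi(\xi)$ be the probability that $X_T=\xi$ and $a$ has its specified value. Define $\psi$ likewise from $Y_T$ and $a'$. Both have squared norm at most $2^{-0.9\ell|T|}$. Since $X$ and $Y$ remain independent, (3.6) gives
$$\Big|\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{j\in T}\chi_j\Big]\Big|\le2^{-0.4\ell|T|}\le\mu^{-4|T|}.$$

Expanding $\prod_{j\in F}(1+\sigma_j\chi_j)/2$ now shows that, for every $\sigma\in\{\pm1\}^F$,
$$\Pr\big(\mathcal E,\ (\chi_j)_{j\in F}=\sigma\big)\le2^{-|F|}\big(\Pr(\mathcal E)+2\mu^{-3}\big).$$

A sum of $|F|$ independent uniform signs takes each value with probability at most $|F|^{-1/2}$. For each $\mathcal E$, the fraction of sign vectors $\sigma$ that make the estimate accurate is therefore at most
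$$\frac{\sqrt\mu/100+1}{\sqrt{\mu/2}}<0.03 .$$
There are at most $9\mu^2$ events $\mathcal E$. The estimate for this group is thus accurate with probability at most $0.03(1+18/\mu)<0.06$.

The total probability is at most $1/32+1/10+0.06<1/4$. ∎

We describe the size of the fast memory by the real number $W\le n$ for which
$$M=W^db_M,\qquad b_M=\log\frac{n}{W\epsilon}.$$
For $\epsilon\le10^{-3}$, the product $W^db_M$ increases with $W$ on $(0,n]$.

**Theorem 4.2 (Data Motion Complexity).** Let $K\ge2$, $\rho>1$, and $0<\epsilon\le10^{-3}$. Suppose $C_*\le W\le\min\{L,n\}/C_*$, where $C_*$ is a sufficiently large constant.

Among $\epsilon$-accurate solvers for $\mathcal S_1(K)$ with redundancy $\rho$ and at most $M$ bits of fast memory, the least traffic $Q$ satisfies
$$c\,\frac{Nn\,b_M}{W}\le Q\le C\,\frac{Nn\,b_M}{W}.$$

If also $W\le L/b_1$ and (2.2) holds with $z=1$, one algorithm attains both this upper bound and the storage bound of Corollary 3.3.

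*Proof of the upper bound.* Use the algorithm of Theorem 3.2 with the fixed-length compressor, $\eta=\min\{1,\rho-1\}$, and $\theta=1$. Let $\Lambda\ge21A$ be a large constant. Choose $j_*$ so that $\tau_*=\tau_{j_*}$ lies in $(W/(2\Lambda),W/\Lambda]$. This is possible when $4\Lambda\le W\le\min\{n,\theta L\}$.

Since $m\le2n/\tau$, a value of grade at most $j_*$ occupies at most
$$2\log\frac n{\tau_*\epsilon}+\log(16K)\le Cb_M\log\Lambda$$
bits, with $C$ independent of $\Lambda$.

A tile $\Gamma$ at depth $j_*$ has sides between $A\tau_*/2$ and $3A\tau_*/2$. To process it, load its input on $\Gamma^{+\tau_*}$, keep its own buffer and all deeper buffers in fast memory, and write its output to slow memory.

The bounds on buffer volumes decrease geometrically, while each further depth adds two bits per value. The fast memory used is therefore at most
$$C\tau_*^db_M\log\Lambda\le C\Lambda^{-d}(\log\Lambda)M .$$
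Fix $\Lambda$ so that this is at most $M$.

Each such tile causes traffic at most $C|\Gamma|b_M$. By Lemma 3.1(a), the tiles belonging to one time interval of length $\tau_*$ have total volume at most $2L^d$. There are at most $2n/\tau_*$ intervals, so $Q\le CNnb_M/W$.

For the last assertion, take $\theta=1/b_1$. The copies in fast memory add at most $M\le W^d(b_1+\log(L/W))\le2N$ bits. ∎

*Proof of the lower bound.* Fix a solver. Put $u=\lceil\Lambda W\rceil$, where $\Lambda$ is a new large constant. We choose $\Lambda$ first and $C_*$ afterward. Until the last line, constants do not depend on $\Lambda$.

*Boxes and phases.* Place $\lfloor L/(u+1)\rfloor^d$ cubes of side $u$ in $G$, each with an accumulator, all disjoint. Take $m_0=\lfloor n/((3d+1)u)\rfloor$ disjoint time windows of length $(3d+1)u$. A *box* is the product of a cube and a window. The number $B_0$ of boxes satisfies
$$B_0u^{d+1}\ge cnL^d. \tag{4.1}$$

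The *lower part* of a box consists of its levels with offsets $0,\dots,u-1$. Its *upper part* consists of those with offsets $2du,\dots,2du+u-1$. A parity circuit with one station in each part fits inside the window.

Choose a uniformly random box, and independent uniform updates $a$ and $a'$ in its lower and upper parts. By (4.1), each occurs at most $C$ times in the schedule in expectation. By Markov's inequality, there is a constant integer $\nu$ such that each occurs more than $\nu$ times with probability at most $1/4$.

Cut the schedule into *phases* of $V=\lfloor u^{d+1}/(4\nu)\rfloor$ consecutive positions, the last possibly shorter. For large $\Lambda$, the number of phases is
$$\Pi\le CnL^d/u^{d+1}.$$

If $a$ occurs at most $\nu$ times, its phases contain at most $\nu V\le u^{d+1}/4$ updates. With probability at least $1/4$, therefore, $a$ and $a'$ each occur at most $\nu$ times and share no phase.

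Color the phases red or blue independently and uniformly. Call $(a,a')$ *split* if $a$ occurs only in red phases and $a'$ only in blue phases. This has probability at least $2\gamma$, where $\gamma=4^{-\nu}/8$.

*The scheme.* In each box, choose a random level from each part and a random bijection between their $u^d$ updates. A uniformly chosen resulting pair has the distribution of $(a,a')$. We can therefore fix the coloring, levels, and bijections so that at least a fraction $2\gamma$ of all pairs are split.

At least a fraction $\gamma$ of the boxes then contain at least $q=\lceil\gamma u^d\rceil$ split pairs. At least a fraction $\gamma/2$ of the cubes have at least $\mu=\lceil\gamma m_0/2\rceil$ such boxes. Keep exactly $\mu$ of these boxes for each of these cubes, and exactly $q$ split pairs in each kept box. The number of kept boxes is $B\ge\gamma^2B_0/4$.

By taking $\Lambda$ and then $C_*$ large, we ensure that
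$$q\ge20,\qquad\mu\ge\max\{10^4,\sqrt{n/W}\}.$$
Choose $\delta=2^{-\beta}$ in $[100\epsilon/\sqrt\mu,\ 200\epsilon/\sqrt\mu)$. Since $\epsilon\le10^{-3}$,
$$\beta\ge\tfrac12\log\mu+\tfrac15\log(1/\epsilon)\ge b_M/5 .$$
Thus $\ell=kq\beta$ satisfies $\ell\ge10\log\mu$. By (4.1),
$$\ell B\ge cNnb_M/u. \tag{4.2}$$

In each kept box $j$, run a parity circuit with uniform labels $X_j$ at the lower station and $Y_j$ at the upper station. The scheme belongs to $\mathcal S_1(2)$.

The accumulator of each kept cube ends at $\delta\sum_j\chi_j$, summed over its $\mu$ boxes, unless it is clamped along the way. The $\chi_j$ are independent with mean $2^{-\ell}$, and $\mu\delta2^{-\ell}\le1/2$. By Kolmogorov's maximal inequality, a given accumulator is clamped with probability at most $4\mu\delta^2\le0.16$.

Fix a seed for which the solver is accurate on at least two thirds of the labels. For a random kept cube, the reported accumulator divided by $\delta$ is then within $\epsilon/\delta\le\sqrt\mu/100$ of $\sum_j\chi_j$ with probability at least $2/3-0.16>1/4$.

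*The protocol.* Alice, who knows the $X_j$, can simulate every red phase, because no map depending on a $Y_j$ occurs there. Bob can likewise simulate every blue phase.

After a phase, its owner announces the processor state and the exchange with slow memory. Each exchanged bit is announced with its direction and a continuation flag. Both parties can thus simulate the slow memory, and the transcript determines the output. The protocol uses at most $\Pi(M+1)+3Q$ bits.

Lemma 4.1 and (4.2) give
$$\Pi(M+1)+6+3Q\ge cNnb_M/u .$$
On the other hand, $M=W^db_M$ and $u\ge\Lambda W$ imply
$$\Pi(M+1)+6\le C\Lambda^{-d}Nnb_M/u .$$
Fixing $\Lambda$ large enough yields $Q\ge cNnb_M/W$. ∎

Theorem 4.2 also gives a storage bound for any constant redundancy.

**Corollary 4.3.** Let $K\ge2$ and $\rho>1$, and assume (2.2) with $z=1$. Every $\epsilon$-accurate solver for $\mathcal S_1(K)$ with redundancy $\rho$ has storage at least $cNb_1$.

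*Proof.* For $n<L$, use (3.7), which holds for every redundancy. Otherwise take $W=L/C_*$, so that $M\ge cNb_1$. A solver with storage at most $M$ would have zero traffic, contrary to Theorem 4.2. ∎

Storage and data motion therefore behave differently. Take $n=L$, fixed $\epsilon$, and $M=N^\alpha$ with fixed $0<\alpha<1$. Then $O(1)$ bits per unknown suffice for storage. The optimal traffic, however, has the order of the Hong–Kung bound for words of $\Theta(\log n)$ bits.

## 5. Examples

The statements in this section are consequences of the theorems. We report no numerical experiments.

### 5.1. Diffusion Example

Let $k=1$, and consider the monotone scheme
$$g_{i,t}(x)=\inf_\alpha\sup_{\alpha'}\Big[x_i+\sum_{e\in\{-1,0,1\}^d}a_e\,(x_{i+e}-2x_i+x_{i-e})+f\Big], \tag{5.1}$$
clamped to $[-1,1]$. The coefficients and the bounded source $f$ may depend on $i,t,\alpha,\alpha'$, with $a_e\ge0$ and $2\sum_ea_e\le1$. Dirichlet points have constant maps. This includes the explicit heat scheme and schemes for degenerate Bellman–Isaacs equations.

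The scheme is $2d$-diffusive. To see this, lift two solutions periodically to $\mathbb Z^d$. After a step, their absolute difference at a point is at most a supremum of symmetric averages of its previous neighboring values. In particular, the scheme is 1-stable.

Any such average multiplies $\psi(j)=\sum_{l=1}^d\cosh(\kappa(j_l-i_l))$ by at most $\cosh\kappa\le e^{\kappa^2/2}$. If $x=x'$ on $\{i\}^{+r}$, their absolute difference is at most $2e^{-\kappa r}\|x-x'\|_\infty\psi$. Taking $\kappa=r/(t-s)$ gives
$$|\Phi_{s,t}(x)_i-\Phi_{s,t}(x')_i|\le2d\,e^{-r^2/(2(t-s))}\|x-x'\|_\infty .$$

For $n=O(L^2)$ and under (2.2), Theorem 3.5 uses $\log(1/\epsilon)+3\log\log(1/\epsilon)+O(1)$ bits per unknown. A uniform tolerance of $\epsilon/n$ adds up to $2\log L+O(1)$ guard bits instead.

### 5.2. Advection Example

The periodic one-dimensional Lax–Wendroff scheme with a fixed Courant number at most one does not increase the Euclidean norm. It is therefore $\sqrt k$-stable in $\|\cdot\|_2$, although it is generally not uniformly stable in the maximum norm [26].

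For smooth data and a fixed final time, Corollary 3.4 applies with $\alpha=r=2$ and $v_t$ the sampled exact solution. The scheme keeps second-order accuracy in $O(N)$ bits.

Shocks are also covered. Consider a consistent conservative scheme for a scalar conservation law that is monotone on all of $\mathbb R^N$ and has a Lipschitz numerical flux and a fixed Courant number. It is an $\ell^1$ contraction [10], and its $\ell^1$ error is $O(L^{-1/2})$ for bounded data of bounded variation [18]. Corollary 3.4 applies with $p=r=1$ and $\alpha=1/2$.

### 5.3. Poisson Example

The Jacobi iteration for the Dirichlet Poisson problem, scaled so that its iterates lie in $[-1,1]$, has the form (5.1). Under (2.2), Theorem 3.5 reproduces the result of $n=O(L^2\log(1/\epsilon))$ iterations to accuracy $\epsilon$ with
$$\log(1/\epsilon)+4\log\log(1/\epsilon)+O(1)$$
bits per unknown. This bound does not grow with the condition number.

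## 6. Conclusion

For deterministic solvers, the $\log n$ guard bits of the standard analysis are necessary in the worst case when the grid is advanced one level at a time. Recursive tiling with graded tolerances replaces $n$ by $1+n/L$ for stable explicit schemes, and by $1+n/L^2$ for normalized diffusive ones, up to lower-order terms. Theorem 3.7 shows that no encoding or randomization improves the leading term for fixed schedules of redundancy below two. Theorem 4.2 determines the worst-case data motion up to a constant factor for fixed schedules of any bounded redundancy.

Several questions remain open. The storage bounds differ by $O(\log b_z)$ bits per unknown. For redundancy two or more, we determine the storage for $\mathcal S_1(K)$ only up to a constant factor. The lower bounds do not cover data-dependent schedules, and they do not assert that any particular differential equation is hard. The upper bounds use locality, so they do not cover implicit solves or a global reduction at every step.
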